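# Sharp Bounds on the Benefit of Joint Motion Planning for a Pursuer-Turret Assembly Near a Collision Course

Claude

*Autonomous unpublished manuscript*

## I. Introduction

An aircraft with a gimballed camera, or a vessel with a trainable mount, can bring a target into view by turning the vehicle, by slewing the turret, or by doing some of each. Planning the two motions together couples two control systems that could otherwise be designed separately. It is therefore useful to know how much effort this coupling can save.

Minimum-effort guidance is usually derived from kinematics linearized about a collision course. This approach gives proportional navigation [1], laws with a prescribed intercept angle [2], laws with a specified miss distance [3] and, recently, intercept-angle laws with hard acceleration bounds [4]. For the non-linear kinematics, [5] shows that minimum-effort interception of a stationary target has no global solution if the final time is unrestricted. Directional sensors have been treated in shortest-path synthesis [6], in coverage planning with a gimbal [7], and in minimum-time planning for a Dubins vehicle with a rotating laser [8].

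The closest work is that of Jha, Bopardikar, Von Moll, and Casbeer [9]. They derive a linear quadratic law that minimizes a weighted sum of the pursuer's and the turret's efforts under range and field-of-view (FOV) constraints. They illustrate cooperation with two limits of this law. In one, the turret is not driven and the pursuer does all the pointing. In the other, the pursuer ignores the turret, which then adapts to the resulting trajectory. We call these the *locked* and *sequential* plans.

Two questions remain. First, [9] approximates the terminal line of sight (LOS) by the initial one, although at its terminal time any nonzero miss places the target at a right angle to the initial LOS. The least effort needed for actual capture is thus not determined. Second, the advantage of joint planning over its two limits is not quantified, and we know of no earlier bound on it.

This note answers both questions for the non-linear kinematics. We assume that the target's path is known, that capture must occur by a fixed deadline, and that the pursuer can alter its miss distance to first order. The sensing range and the offset from a fixed collision course are at most a small fraction $\epsilon$ of the initial range. The results are uniform in the cost weights and in the turret's initial direction.

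1. In the plane, with linear actuator dynamics of any order and a possibly maneuvering target, we give a lower bound on the cost of every capturing control. A matching law attains it within a factor $1+O(\epsilon)$. Already for ideal actuators and a non-maneuvering target, the open-loop law of [9] can cost more by a factor of order $\epsilon^{-2}$.
2. In the same planar setting, joint planning improves on the better of the locked and sequential plans by a factor of at most $\kappa+O(\epsilon)$, where $\kappa=3.4569\ldots$. This constant is sharp for every such actuator model and every FOV half-angle $\delta\le\pi/2$.
3. In three dimensions, with ideal actuators and a constant-velocity target, there is no such universal constant. The largest possible factor is of order exactly $1/\delta$.

Section II describes the engagement. Section III proves the three results, and Section IV evaluates the formulas on examples.

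## II. Engagement Geometry

### A. Non-linear Engagement Geometry

We identify the plane with $\mathbb C$. The pursuer has position $\zeta_P$, constant speed $v_P$, and heading $\theta_P$. The turret points at the inertial angle $\psi$. As in [9],

$$
\dot\zeta_P=v_Pe^{i\theta_P},\qquad \dot\theta_P=\frac{a_P}{v_P},\qquad \dot\psi=\frac{a_P}{v_P}+\omega,\qquad \dot\omega=\tau. \tag{1}
$$

The maps $u_1\to a_P$ and $u_2\to\tau$ are proper linear time-invariant systems of arbitrary finite order, with nonzero transfer functions and arbitrary initial states. The target follows a known $C^3$ path $\zeta_T$, which includes the constant maneuver of [9]. The relative position is $X=\zeta_T-\zeta_P$.

Capture occurs at a time $t\in[0,\bar t]$ if

$$
X(t)=re^{i\varphi}\quad\text{for some } r\in[\rho,R] \text{ and } |\varphi-\psi(t)|\le\delta. \tag{2}
$$

Here $\bar t$ is the deadline, $R>0$, and $0\le\delta\le\pi/2$. The sensing region of [9] has $\rho=0$. We allow any minimum range $\rho\in[0,R]$, so the planar results do not depend on passing very close to the target.

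Let $\|\cdot\|$ denote the norm of $L^2[0,\bar t]$. The controls may be switched off at capture. The efforts are $E_j=\|u_j\|^2$, and the cost of [9] is

$$
J=w_1E_1+w_2E_2,\qquad w_1=\frac{\alpha}{2\bar u_1^2},\quad w_2=\frac{1-\alpha}{2\bar u_2^2},\quad 0<\alpha<1, \tag{3}
$$

where $\bar u_1,\bar u_2$ are normalizing constants. Let $J^*$ be the infimum of $J$ over all capturing pairs $(u_1,u_2)$. We compare it with two plans that do not depend on the weights.

- **Locked plan.** Set $u_2\equiv0$, and let $E_1^L$ be the infimal pursuer effort for capture. The cost is $J_L=w_1E_1^L$.
- **Sequential plan.** The pursuer uses a control $u^S$ of least effort $E_1^S$ among those that bring the range down to $R$. If there are several, any one may be chosen. Let $E_2^S$ be the infimal turret effort for capture along this trajectory. The cost is $J_S=w_1E_1^S+w_2E_2^S$.

The *gain from joint planning* is

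$$
\mathcal G=\min(J_L,J_S)/J^*\ \ge 1,
$$

with $0/0=1$.

### B. Engagement Geometry Near the Collision Course

Fix a *reference engagement* whose zero-control relative position $X_0(t)$ vanishes at exactly one time in $[0,\bar t]$. Denote this time by $t_f$, and assume that $0<t_f<\bar t$ and $\dot X_0(t_f)=V\ell$ with $V>0$ and $|\ell|=1$. The initial reference range is the unit of length. The actual engagement is obtained by translating the target's path by a vector $b$, where

$$
|b|\le\epsilon,\qquad R\le\epsilon .
$$

All statements hold for $\epsilon\le\epsilon_0$. The threshold $\epsilon_0$, the positive constants $c$ and $C$, and the constants in $O(\cdot)$ depend only on the reference engagement, including its actuators and deadline. **They do not depend on $b$, $R$, $\rho$, $\delta$, $\psi(0)$, or the weights.** We write $a\preceq a'$ for $a\le(1+C\epsilon)a'$.

Write $u=u_1$ and let $X(t,u)$ be the resulting relative position. By linearity of the actuators,

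$$
\theta_P=\theta^0+\vartheta_u,\qquad \psi=\psi^0+\vartheta_u+\sigma .
$$

Here $\theta^0,\psi^0$ are the zero-control responses, and $\vartheta_u$ is linear in $u$ with $|\vartheta_u|\le C\|u\|$. The slew is the convolution $\sigma=k_C*u_2$, where $k_C$ is analytic and not identically zero.

We have $|X_0(t)|\ge c|t-t_f|$ and $|X(t,u)-X_0(t)|\le\epsilon+C\|u\|$. Hence

$$
\|u\|=O(\epsilon)\ \text{ and }\ |X(t,u)|=O(\epsilon)\quad\Longrightarrow\quad t=t_f+O(\epsilon). \tag{4}
$$

We observe the target in the frame of the undriven turret:

$$
Y(t,u)=\mathcal R(t,u)X(t,u),\qquad \mathcal R(t,u)=e^{-i(\psi^0(t)-\psi^0(t_f)+\vartheta_u(t))}.
$$

In this frame the undriven turret has the constant direction $q_0=e^{i\psi^0(t_f)}$. The least slew that brings a unit vector $q$ into view is

$$
y(q)=\big(\angle(q,q_0)-\delta\big)_+ ,
$$

where $(\cdot)_+$ is the positive part. By the Cauchy–Schwarz inequality, a slew $y$ at time $t$ needs effort at least $y^2/\int_0^tk_C^2$. Equality holds for $u_2$ proportional to $k_C(t-\cdot)$ on $[0,t]$. Thus, for $t=t_f+O(\epsilon)$, the least turret effort needed to see $q$ is

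$$
(1+O(\epsilon))\,B\,y(q)^2,\qquad B=\Big(\int_0^{t_f}k_C^2\,\mathrm dt\Big)^{-1}. \tag{5}
$$

The first-order displacement produced by the pursuer is

$$
Lu=-iv_P\int_0^{t_f}e^{i\theta^0(t)}\vartheta_u(t)\,\mathrm dt .
$$

Let $\Pi$ be the orthogonal projection onto $\ell^\perp$. We assume that $\Pi L$ maps onto $\ell^\perp$, which says that the pursuer can alter its miss distance to first order. Let $1/A$ and $1/\bar A$ be the largest and smallest eigenvalues of the Gramian $W=\Pi L(\Pi L)^*$ on $\ell^\perp$. In the plane $A=\bar A$. The distinction is needed only in Section III.D.

Suppose that $t-t_f$, $t'-t_f$, and $\|u\|$ are $O(\epsilon)$. Expanding $e^{i\vartheta_u}$ in Eq. (1) gives $X(t,u)-X(t,0)=Lu+O(\epsilon\|u\|)$. Moreover,

$$
\mathcal R(t,u)=1+O(\epsilon),\qquad \mathcal R(t,u)-\mathcal R(t,0)=O(\|u\|),
$$

while $X(t,0)=O(\epsilon)$ and $\partial_tY(t,0)=V\ell+O(\epsilon)$. Together these give

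$$
Y(t,u)-Y(t',0)=V(t-t')\ell+Lu+O\big(\epsilon\,(|t-t'|+\|u\|)\big). \tag{6}
$$

No approximation of the LOS angle has been made.

Finally, let $\Gamma$ be the curve traced by $Y(t,0)$ over a small fixed interval around $t_f$. It is a graph over the direction $\ell$ with uniformly bounded curvature. Define

$$
p(s)=\operatorname{dist}(s,\Gamma),\qquad z=p(0)\le\epsilon,\qquad d_0=(z-R)_+ .
$$

By Eq. (4), $z$ is the exact zero-effort miss distance. The point of closest approach is $z\nu$, where $\nu$ is a unit normal to $\Gamma$ at that point.

## III. Optimal Control Problem

### A. Lower Bound and Matching Guidance Law

We first compute the effort needed to make the target pass through a prescribed point $s$ of the turret frame. The argument is a quantitative form of the classical linear test for local controllability [10]. Put $K=3\sqrt{\bar A}$.

**Lemma 1.** *Let $|s|\le R$.*

*(a) If $Y(t,u)=s$ and $\|u\|\le K\epsilon$, then $A\,p(s)^2\preceq\|u\|^2$.*

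*(b) There are $t$ and $u$ with $Y(t,u)=s$, $\|u\|^2\preceq\bar A\,p(s)^2$, and $\|u\|\le K\epsilon$.*

*In both cases $t=t_f+O(\epsilon)$.*

*Proof.* The last assertion is Eq. (4).

(a) Take $t'=t+\langle\ell,Lu\rangle/V$ in Eq. (6). Then $s-Y(t',0)=\Pi Lu+O(\epsilon\|u\|)$, so $p(s)\le(A^{-1/2}+C\epsilon)\|u\|$.

(b) Let $Y(t',0)$ be a point of $\Gamma$ nearest to $s$, and let $v_0=s-Y(t',0)$. Then $|v_0|=p(s)\le2\epsilon$ and $t'=t_f+O(\epsilon)$. For $\mu\in\ell^\perp$ define

$$
u_\mu=(\Pi L)^*W^{-1}\mu . \tag{7}
$$

This control satisfies $\Pi Lu_\mu=\mu$ and $\|u_\mu\|^2\le\bar A|\mu|^2$.

The linear map $(h,\mu)\mapsto v=Vh\ell+Lu_\mu$ on $\mathbb R\times\ell^\perp$ is invertible, and $\mu=\Pi v$. By Eq. (6), on the ball $|v|\le2|v_0|$,

$$
Y(t'+h,u_\mu)-Y(t',0)=v+N(v),
$$

where $N$ is continuous and $|N(v)|\le C\epsilon|v|$. The map $v\mapsto v_0-N(v)$ sends this ball into itself, so it has a fixed point by Brouwer's theorem. At that point $Y(t'+h,u_\mu)=s$ and $|\mu|\le|v|\preceq p(s)\le2\epsilon$. ∎

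**Theorem 1.** *For the planar engagement of Section II,*

$$
J^*=(1+O(\epsilon))\min_{\rho\le r\le R,\ |q|=1}\Big\{w_1A\,p(rq)^2+w_2B\,y(q)^2\Big\}. \tag{8}
$$

*The same formula holds for $J_L$ with the minimum restricted to $y(q)=0$.*

*Proof.* For the upper bound, take a minimizing pair $(r,q)$. Steer the target through $rq$ by Lemma 1(b), and slew the turret as in Eq. (5).

For the lower bound, note that taking $q=q_0$ shows that either minimum is at most $4w_1A\epsilon^2$. A control with $\|u\|>K\epsilon$ costs more than this. Every other capturing pair is covered by Lemma 1(a) and Eq. (5). ∎

The guidance law is therefore to select the capture point by Eq. (8), steer by Eq. (7), and slew with minimum effort. It achieves exact capture in the non-linear kinematics.

### B. Limit on the Benefit of Joint Planning

We need to know how $p$ varies around a circle, and where the sequential plan meets the target.

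Let $d$ be the signed distance to $\Gamma$, with the sign chosen so that $d(h\nu)=z-h$ for real $|h|\le\epsilon$. For $0\le r\le R$ put $d_r(\xi)=d(re^{i\xi}\nu)$. Thus $p(re^{i\xi}\nu)=|d_r(\xi)|$.

**Lemma 2.** *The function $d_r$ has its minimum $z-r$ at $\xi=0$ and its maximum $z+r$ at $\xi=\pi$. If $\xi$ and $\xi_1$ both lie in $[0,\pi]$, or both in $[-\pi,0]$, then*

$$
d_r(\xi)-d_r(\xi_1)=(1+O(\epsilon))\,r\,(\cos\xi_1-\cos\xi). \tag{9}
$$

*Proof.* The disk $|s|\le\epsilon$ lies in a tubular neighborhood of $\Gamma$ on which $d$ has a uniformly bounded Hessian. On the normal line $\mathbb R\nu$ we have $\nabla d=-\nu$. The point $re^{i\xi}\nu$ is at distance $r|\sin\xi|$ from this line, so $\nabla d=-\nu+O(r|\sin\xi|)$ there. Hence $d_r'(\xi)=(1+O(\epsilon))\,r\sin\xi$, and integration gives the claims. ∎

Call a unit vector $q$ *available* if $Y(t,u^S)=rq$ for some $t$ and some $r\in[\rho,R]$.

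**Lemma 3.**

*(a) The control $u^S$ exists, $E_1^S\preceq\bar Ad_0^2$, and $E_2^S\preceq B\,y(q)^2$ for every available $q$.*

*(b) If $z\le R$, then $u^S=0$. If $z>R$, then $Y(\cdot,u^S)$ passes through a point $Rq_S$ with $|q_S|=1$ and $p(Rq_S)\preceq(\bar A/A)^{1/2}d_0$.*

*(c) In the plane, if $z>R$, then $R\,\angle(q_S,\nu)\le C\epsilon d_0$.*

*Proof.* If $z\le R$, zero control reaches range $R$. If $z>R$, then $p(R\nu)=d_0$, and Lemma 1(b) reaches range $R$ with effort $\preceq\bar Ad_0^2$. A minimizer exists because a bounded sequence in $L^2$ has a weakly convergent subsequence, along which the trajectories converge uniformly. The remaining claims in (a) and (b) follow from Eqs. (4) and (5) and Lemma 1(a).

For (c), the range under $u^S$ never drops below $R$, since otherwise a slightly smaller multiple of $u^S$ would suffice. Thus $g=\langle X,\dot X\rangle$ vanishes at $(t_S,u^S)$, where $t_S$ is the contact time. It also vanishes at $(t_*,0)$, where $t_*$ is the zero-control time of closest approach.

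For $t=t_f+O(\epsilon)$ we have $\partial_tg(t,0)=V^2+O(\epsilon)$ and $g(t,u^S)-g(t,0)=O(d_0)$. Therefore $t_S-t_*=O(d_0)$. It follows that $\dot X$ and $\mathcal R$ each differ by $O(d_0)$ between the two events. In both events $X$ is perpendicular to $\dot X$, so $q_S=\pm\nu+O(d_0)$.

The plus sign gives (c) because $R\le\epsilon$. With the minus sign, Eq. (9) gives $p(Rq_S)\ge z=d_0+R$. Part (b) with $A=\bar A$ then forces $R\le C\epsilon d_0$, which again gives (c). ∎

Define

$$
\kappa=\Big(\min_{0\le\lambda\le1}\big[\lambda^4+(1-\lambda)^2\big]\Big)^{-1}=3.4569\ldots \tag{10}
$$

The minimum occurs at the real root $\lambda=0.5897\ldots$ of $2\lambda^3+\lambda=1$.

**Theorem 2.** *Consider the planar engagement of Section II.*

*(a) For every capturing pair of controls there is a $\lambda\in[0,1]$ such that*

$$
\lambda^4E_1^L+(1-\lambda^4)E_1^S\preceq E_1,\qquad (1-\lambda)^2E_2^S\preceq E_2 . \tag{11}
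$$

*(b) For all weights, $\mathcal G\le\kappa+C\epsilon$.*

*(c) Both bounds are sharp. For every reference engagement, every $\delta\in[0,\pi/2]$, and every ratio $\rho/R$, there are $b$, $R$, and $\psi(0)$ with $E_1^S=0$ and $E_1^L,E_2^S>0$ such that each $\lambda\in[0,1]$ admits a capturing pair with*

$$
E_1\preceq\lambda^4E_1^L,\qquad E_2\preceq(1-\lambda)^2E_2^S.
$$

*For a suitable $\alpha$, this engagement has $\mathcal G\ge\kappa-C\epsilon$.*

*Proof of (a).* If $\|u\|>K\epsilon$, then $E_1\ge E_1^L$ by Lemma 1(b), and $\lambda=1$ works. Otherwise let capture occur at $Y=rq$, with $q=e^{i\xi}\nu$ in view. Reversing the orientation of angles if necessary, assume $\xi\in[0,\pi]$.

Put $y=y(q)$. Choose a real $\xi'$ with $|\xi'-\xi|=y$ such that $e^{i\xi'}\nu$ is in view of the undriven turret. Put $p=|d_r(\xi)|$ and $p'=|d_r(\xi')|$. Lemmas 1 and 3 and Eq. (5) give

$$
Ap^2\preceq E_1,\qquad By^2\preceq E_2,\qquad E_1^L\preceq Ap'^2,\qquad E_1^S\preceq Ad_0^2 .
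$$

If $y=0$, then $p'=p$ and $\lambda=1$ works. So assume $y>0$.

If an available direction lies within an angle $x$ of $q$, then $E_2^S\preceq B(x+y)^2$. The second inequality of Eq. (11) then holds with $\lambda=x/(x+y)$. The first will follow from

$$
\lambda^4p'^2+(1-\lambda^4)d_0^2\preceq p^2 . \tag{12}
$$

*Case 1: $z\le r$.* Here $d_0=0$, and every zero of $d_r$ gives an available direction. If $d_r$ has a zero in the closed interval between $\xi$ and $\xi'$, that direction needs a slew of at most $y$. Then $E_2^S\preceq E_2$, and Eq. (11) holds with $\lambda=0$.

Otherwise let $\xi_1\in[0,\pi]$ be a zero of $d_r$, and take $x=|\xi-\xi_1|$. Let $\xi''$ be the point of $[0,\pi]$ nearest to $\xi'$. The function $d_r$ has constant sign between $\xi$ and $\xi'$, and its extreme values are $d_r(0)\le0$ and $d_r(\pi)\ge0$. Hence $p'\le|d_r(\xi'')|$, and $\xi,\xi''$ lie on the same side of $\xi_1$. We claim that

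$$
|\cos\xi_1-\cos\xi|\ge\lambda^2\,|\cos\xi_1-\cos\xi''| . \tag{13}
$$

If $\xi''$ is between $\xi_1$ and $\xi$, this follows from monotonicity of the cosine. If not, then $\xi=(1-\lambda')\xi_1+\lambda'\xi''$ with $\lambda\le\lambda'\le1$. Concavity of the sine on $[0,\pi]$ gives

$$
\sin\frac{|\xi-\xi_1|}{2}\ge\lambda'\sin\frac{|\xi''-\xi_1|}{2},\qquad
\sin\frac{\xi+\xi_1}{2}\ge\lambda'\sin\frac{\xi''+\xi_1}{2}.
$$

Multiplying these inequalities proves Eq. (13). By Eq. (9), $\lambda^2p'\preceq p$, which gives Eq. (12).

*Case 2: $z>r$.* There is an available direction at an angle $\xi_S\ge0$ from $\nu$ with $r\xi_S\le C\epsilon d_0$. If $z\le R$ it is $\nu$ itself, since $\rho\le r<z$. If $z>R$ it is $q_S$, by Lemma 3(c). Take $x=\xi+\xi_S$, and put

$$
m=z-r\ge d_0,\qquad f(\phi)=r\big(1-\cos\min(\phi,\pi)\big)\quad(\phi\ge0).
$$

The function $f$ is nondecreasing and $r$-Lipschitz, so $f(x)\le f(\xi)+C\epsilon m$. Its square root is concave and vanishes at zero, so $f(x)\ge\lambda^2F$, where $F=f(x+y)$. Since $|\xi'|\le x+y$, Lemma 2 gives

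$$
p'\preceq m+F,\qquad m+\lambda^2F\preceq m+f(\xi)\preceq p .
$$

Expanding the squares shows that

$$
\lambda^4(m+F)^2+(1-\lambda^4)m^2\le(m+\lambda^2F)^2.
$$

This proves Eq. (12), and hence (a).

*Proof of (b).* Multiply the inequalities of Eq. (11) by $w_1$ and $w_2$, and add them. Since $1-\lambda^4\ge(1-\lambda)^2$, every capturing pair satisfies

$$
\kappa^{-1}\min(J_L,J_S)\le\lambda^4J_L+(1-\lambda)^2J_S\preceq J .
$$

*Proof of (c).* Take $R=\epsilon$ and $b\perp\ell$ with $|b|=R$. The function $|X(t,0)|^2$ is stationary at $t_f$ and strictly convex for $t=t_f+O(\epsilon)$. By Eq. (4), the zero-control trajectory therefore touches the range circle only at $t_f$. Thus $z=R$, $E_1^S=0$, and $\nu$ is the only available direction.

Let $\beta=\sqrt\epsilon$, and choose $\psi(0)$ so that $q_0=e^{i(\delta+\beta)}\nu$. Then $E_2^S=B\beta^2$. By Eq. (9), $d_r(\xi)=(1+O(\epsilon))(R-r\cos\xi)$. The undriven turret sees the angles $\xi\in[\beta,\beta+2\delta]$, so Theorem 1 gives

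$$
E_1^L=(1+O(\epsilon))AR^2(1-\cos\beta)^2=(1+O(\epsilon))AR^2\beta^4/4 .
$$

By Lemma 1(b) and Eq. (5), capture at $Re^{i\lambda\beta}\nu$ is possible with

$$
E_1\preceq AR^2(\lambda\beta)^4/4,\qquad E_2\preceq B(1-\lambda)^2\beta^2 .
$$

These are the claimed efforts. Finally, choose $\alpha$ so that $J_L=J_S$, and take the minimizing $\lambda$ of Eq. (10). ∎

**Remark 1.** The fourth power comes from the range circle. On a grazing pass, moving the capture point through an angle $\xi$ requires a displacement of only about $R\xi^2/2$. To leading order, the pursuer helps the turret by changing where the target enters the circle. The actuators enter Eq. (8) through $A$ and $B$, which only rescale the weights. This is why $\kappa$ does not depend on them.

### C. Particular Case of Ideal Pursuer-Turret Dynamics

Let $a_P=u_1$, $\tau=u_2$, and $\omega(0)=0$, and let the target have constant velocity. Let $\chi$ be the angle between the pursuer's heading and $-\ell$. The assumption on $\Pi L$ becomes $\cos\chi\ne0$, and

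$$
A=\frac{3}{t_f^3\cos^2\chi},\qquad B=\frac{3}{t_f^3}.
$$

Both controls of Section III.A are linear in time until they reach zero, and $\Gamma$ is straight. Put $\Xi=y(\nu)$. For $\rho=0$, a slew $y\le\Xi$ lets the sensing region extend a distance $R(\cos(\Xi-y))_+$ toward $\Gamma$. Equation (8) becomes the scalar problem

$$
J^*=(1+O(\epsilon))\min_{0\le y\le\Xi}\Big\{w_1A\big(z-R(\cos(\Xi-y))_+\big)_+^2+w_2By^2\Big\}. \tag{14}
$$

The open-loop law of [9] steers $\psi$ to within $\delta$ of the initial LOS angle. It does so at a time $t_f'$ equal to the initial range divided by the initial closing speed, so $t_f'=t_f+O(\epsilon)$. Let $J_{LQ}$ denote its cost.

**Corollary 1.** *In this particular case, fix the weights and a number $\beta>0$. Suppose that the turret initially points at least $\delta+\beta$ away from the LOS. Then, for every $\rho\in[0,R]$, we have $J_{LQ}\ge c'\epsilon^{-2}J^*$, where $c'>0$ depends only on the reference engagement, the weights, and $\beta$.*

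*Proof.* The law must change $\psi$ by at least $\beta$. By Eq. (1) and the Cauchy–Schwarz inequality,

$$
\beta^2\le\Big(\int_0^{t_f'}\Big[\frac{u_1}{v_P}+(t_f'-t)u_2\Big]\mathrm dt\Big)^2\le J_{LQ}\Big(\frac{t_f'}{w_1v_P^2}+\frac{t_f'^3}{3w_2}\Big).
$$

On the other hand, Theorem 1 gives $J^*\preceq4w_1A\epsilon^2$. ∎

**Remark 2.** The feedback implementation in [9] adds an LOS-rate correction, and Corollary 1 does not cover it. The lower bounds of Theorems 1 and 2 apply to every implementation that achieves capture by the deadline.

### D. Three-Dimensional Engagement

Now let the engagement take place in $\mathbb R^3$, with ideal actuators and a constant-velocity target. The pursuer carries an orthonormal frame $\mathbf F=(f_1,f_2,f_3)$ and has velocity $v_Pf_1$. It turns without rolling under two lateral accelerations $u=(u^{(2)},u^{(3)})$:

$$
v_P\dot f_1=u^{(2)}f_2+u^{(3)}f_3,\qquad v_P\dot f_j=-u^{(j)}f_1\quad(j=2,3).
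$$

The turret axis moves on the unit sphere of the body frame. It starts from rest at $q_0$, and $u_2$ is the component of its acceleration tangent to the sphere. The sensing region is the cone of half-angle $\delta\in(0,\pi/2]$ about this axis, cut off at range $R$, with $\rho=0$. The cost, the two plans, and the reference engagement are defined as before, and we assume $\cos\chi\ne0$.

The earlier estimates carry over as follows. Take $\mathcal R=\mathbf F(0)\mathbf F(t)^\top=I+O(\|u\|)$, and regard $u$ as a vector in $f_1(0)^\perp$. Then

$$
f_1(t)=f_1(0)+\frac1{v_P}\int_0^tu\,\mathrm dt'+O(\|u\|^2).
$$

Hence Eqs. (4) and (6) hold with $Lu=-\int_0^{t_f}(t_f-t)u\,\mathrm dt$, and $\Pi L$ is onto because $\cos\chi\ne0$. The speed of the turret axis is at most $\int_0^t|u_2|$. A slew $y$ therefore needs effort at least $3y^2/t^3$, which is attained along a great circle. This gives Eq. (5).

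The proofs of Lemma 1 and Lemma 3(a) and (b) do not use planarity, so those statements remain valid. The curve $\Gamma$ lies on the line $z\nu+\mathbb R\ell$, and $p(s)=|\Pi s-z\nu|$ for $s=O(\epsilon)$.

**Theorem 3.** *In this three-dimensional engagement, for every $\delta\in(0,\pi/2]$ and every $\epsilon\le\epsilon_0$,*

$$
\frac c\delta\le\sup\mathcal G\le\frac C\delta ,
$$

*where the supremum is over $|b|\le\epsilon$, $0<R\le\epsilon$, $q_0$, and $\alpha$.*

*Proof.* For $0\le y\le\pi-\delta$, define

$$
D(y)=\cos\delta-\cos(\delta+y)=2\sin(\delta+y/2)\sin(y/2).
$$

Since $\delta+y/2\le3\pi/4$,

$$
c\,y(\delta+y)\le D(y)\le y(\delta+y). \tag{15}
$$

*Upper bound.* We show that every capturing pair satisfies $\min(J_L,J_S)\le CJ/\delta$. As before, we may assume $\|u\|\le K\epsilon$. Let capture occur at $s=rq$, and put $p=p(s)$ and $y=y(q)$. Then $p\ge d_0$ and

$$
J\ge c\,(w_1p^2+w_2y^2).
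$$

Rotating $s$ through the angle $y$ into the undriven cone shows that $J_L\le Cw_1(p+ry)^2$. This settles the cases $p\ge r$ and $p\ge\sqrt\delta\,ry$. We may thus assume

$$
p<r,\qquad p<\sqrt\delta\,ry . \tag{16}
$$

We first find a point $s_S$ of the sequential trajectory near $s$. Let $g=z\nu+h\ell$ be the point of $\Gamma$ nearest to $s$. Then $\big||g|-r\big|\le p$, so $|g|^2-r^2\le3rp$. There are three cases.

- If $|g|\le R$, take $s_S=g$.
- If $z\le R<|g|$, take $s_S=z\nu+h'\ell$ with $|s_S|=R$ and $h'$ between $0$ and $h$. Then $|g-s_S|^2\le h^2-h'^2=|g|^2-R^2\le3rp$.
- If $z>R$, take $s_S=Rq_S$. Here $r\le R<z\le r+p$, so $h^2=|g|^2-z^2\le3rp$. By Lemma 3(b), $s_S$ is within $Cp$ of a point $z\nu+h'\ell$, and $h'^2\le(R+Cp)^2-R^2\le Crp$.

In each case $|s_S-s|^2\le Crp$, $p(s_S)\le Cp$, and $\big||s_S|-r\big|\le p$. Therefore the available direction $\hat q=s_S/|s_S|$ and the angle $x=\angle(\hat q,q)$ satisfy

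$$
rx^2\le Cp,\qquad p(r\hat q)\le Cp . \tag{17}
$$

Put $\hat y=y(\hat q)$. By Lemma 3(a), $J_S\le C(w_1p^2+w_2\hat y^2)$. We are done if $\hat y\le y$, so assume $\hat y>y$. Note that $y>0$ by Eq. (16).

Reflect $\hat q$ through $q$ on the sphere to obtain the unit vector $q'=2(\cos x)q-\hat q$. Since $rq'=2s-r\hat q-2(1-\cos x)s$, Eq. (17) gives

$$
p(rq')\le2p+p(r\hat q)+rx^2\le Cp .
$$

If $q'$ lies in the undriven cone, then $J_L\le Cw_1p^2$ and we are done. If it does not, then

$$
\cos\delta>\langle q',q_0\rangle\ge2\cos(\delta+y)-x^2-\cos(\delta+\hat y).
$$

Hence $D(\hat y)<2D(y)+x^2$. Dividing by $\delta+\hat y$ and using Eqs. (15)–(17),

$$
\hat y\le C\Big(y+\frac{x^2}{\delta}\Big)\le C\Big(y+\frac{p}{r\delta}\Big)\le\frac{Cy}{\sqrt\delta}.
$$

Thus $J_S\le CJ/\delta$.

*Lower bound.* Since $\mathcal G\ge1$, it suffices to treat $\delta\le1/4$. Choose $b\perp\ell$ with $|b|=R$, so that $z=R$ and $\nu$ is the only available direction. Put $n=\nu\times\ell$ and $y=\delta^{3/2}$, and set

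$$
q=\nu\cos\delta+\ell\sin\delta,\qquad q_0=q\cos(\delta+y)+n\sin(\delta+y).
$$

We estimate the three costs.

- Capture at $Rq$ needs the slew $y$, and $p(Rq)=R(1-\cos\delta)$. Hence $J^*\le C(w_1R^2\delta^4+w_2\delta^3)$.
- Every unit vector $q''$ of the undriven cone has $\langle q'',n\rangle\ge\sin y$. Thus $p(rq'')\ge\max(r\sin y,\,R-r)\ge\frac12R\sin y$ for $r\le R$. Hence $J_L\ge cw_1R^2\delta^3$.
- We have $\langle\nu,q_0\rangle\le\cos^2\delta$, so $D(y(\nu))\ge\cos\delta\,(1-\cos\delta)\ge c\delta^2$. By Eq. (15), $y(\nu)\ge c\delta$. Hence $J_S\ge cw_2\delta^2$.

Choosing $\alpha$ so that $w_2=w_1R^2\delta$ gives $\mathcal G\ge c/\delta$. ∎

**Remark 3.** In this example the pointing error has two components. The pursuer cheaply removes the large component along the target's track, as in Remark 1. The turret removes the small component across the track, which would be expensive for the pursuer. Neither the locked plan nor the sequential plan can divide the work in this way.

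## IV. Numerical Examples

The values below are evaluations of the leading-order formulas for ideal dynamics. They are not simulations, and the theorems do not give a numerical error bound at a particular $\epsilon$.

First consider the grazing engagement $z=R$ with $\rho=0$, and choose the weights so that $J_L=J_S$. The proof of Theorem 2(c) uses a small pointing error $\Xi$, but Eq. (14) shows that the gain stays near $\kappa$ for large errors.

| Pointing error $\Xi$ | $\to0$ | $45^\circ$ | $90^\circ$ |
|---|---|---|---|
| Leading-order gain | 3.457 | 3.36 | 3.08 |

Next consider the parameters tabulated in [9], with a non-maneuvering target. The pursuer starts at the origin with speed 400 m/s and heading $45^\circ$. The target starts at $(5000,0)$ m with speed 350 m/s and heading $135^\circ$. The remaining values are $\psi(0)=90^\circ$, $\omega(0)=0$, $\delta=45^\circ$, $R=500$ m, $\alpha=0.5$, $\bar u_1=1$, and $\bar u_2=10^{-4}$.

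We translate the point of closest approach to the origin to obtain the reference engagement. This gives $\epsilon\approx0.1$, $t_f=9.39$ s, $z=333$ m, $\cos\chi=0.753$, and $\Xi=131^\circ$.

| Quantity | Cost in Eq. (3) |
|---|---|
| Open-loop law of [9] | $2.67\times10^3$ |
| Minimum in Eq. (8), capture at full range ($\rho=R$) | $7.0\times10^2$ |
| Minimum in Eq. (8), capture anywhere in the sector ($\rho=0$) | $1.8\times10^2$ |

In the last row the minimizing slew is zero, and the pursuer steers directly to the target. For these parameters, the leading-order saving comes entirely from using the exact capture condition, and the locked plan already obtains it.

## V. Conclusion

The least effort for capture by a planar pursuer-turret assembly has been determined up to a factor $1+O(\epsilon)$. The result holds for the non-linear kinematics near a collision course, with a known target path, a fixed deadline, and a short sensing range. In this regime, replacing the LOS approximation of the open-loop linear quadratic law by the exact capture condition can save an unbounded factor. Joint planning then saves a further factor of at most $3.4569\ldots+O(\epsilon)$ over the better of the locked and sequential plans, and this constant is sharp. In three dimensions, with ideal actuators and a constant-velocity target, the largest gain is of order $1/\delta$, so joint planning can matter much more for narrow beams. Explicit values of the error constants, sensing ranges comparable to the initial range, and hard actuator limits remain open.
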